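\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\Htwo}{\mathcal H_2}
\newcommand{\Hinf}{\mathcal H_\infty}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\tr}{^{\sf T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Retrofit Control with Overlapping Subsystems:\\
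Near-Centralized Performance on Typical Networks of Subexponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retrofit controller is designed from the model of one subsystem of a stable network, and must preserve stability whatever the rest of the network is. We ask how much performance these restrictions cost. We consider linear networks with $n$ states on graphs of subexponential growth, where every state is within a bounded directed distance of an actuator and of a noisy sensor. The coefficients are independent and bounded, and have bounded densities. Each actuator receives a controller that uses only the exact model and the signals of its $r$-hop neighborhood. If the network is stable, any subset of these controllers keeps it stable. If moreover $r\ge c\log(2n/\varepsilon)$, then, outside an event of probability $\varepsilon$, the full set attains the optimal centralized $\Htwo$-norm within a factor $1+e^{-r/c}$. A second design attains the optimal $\Hinf$-norm within a factor that tends to one, and is $1+O(\log r/r)$ under polynomial growth. The constants depend neither on $n$ nor on the stability margin. For linear time-invariant retrofit controllers, neither the overlap nor the growth condition can be dropped. Disjoint subsystems can lose an unbounded factor as the damping vanishes. At every exponential growth rate, there are graphs on which, for almost all coefficients, no subsystem with less than a fixed fraction of the states has a nonzero retrofit controller.
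\end{abstract}

\section{Introduction}

Power grids, vehicle platoons and similar network systems are upgraded one part at a time, by operators who know their own equipment and little else. Two things are wanted of such upgrades. They must not destabilize the network, whichever operators take part. Together, they should also perform nearly as well as one controller designed for the whole network.

The cost of knowing only a local model was formalized by \citet{langbort} as a \emph{competitive ratio}, the achieved cost divided by the cost attainable with the full model. For fully actuated networks in discrete time, they and \citet{farokhi} show that this ratio stays away from one when the designers exchange no model information.

\emph{Retrofit control}, introduced by \citet{ishizaki18}, secures the first requirement for general subsystems. A retrofit controller uses the model of one subsystem and preserves stability for every environment with which that subsystem was stable, with no bound on the gain of the environment. Later work incorporates approximate environment models \citep{ishizaki19} and shows that the linear retrofit controllers are those that leave the interconnection transfer matrix unchanged \citep{ishizaki21}. The performance guarantees in these papers are upper bounds with constants that depend on the unknown environment, and they make no comparison with the centralized optimum. \citet{ishizaki18} leave open how performance depends on the choice of subsystems, and how to make that choice. The characterization suggests a pessimistic answer, since a controller that cannot be seen from outside its subsystem seems unable to act on a network-wide oscillation.

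Near-optimality has been studied separately, mostly for state feedback. Truncating the optimal regulator gain costs little under suitable uniformity assumptions \citep{shin,zhang}; see \citet{duan} for related local designs. System level synthesis imposes locality on the closed-loop response, provided that this constraint is feasible \citep{wang18,wang19}. In that framework, \citet{zhou} bound the regulator loss per node with resources independent of the network size, and \citet{kjellqvist} compute a suboptimal output feedback controller locally and study its loss numerically. To our knowledge, no output feedback design from local models has been shown to meet the retrofit requirement with a competitive ratio tending to one, in either the $\Htwo$-norm or the $\Hinf$-norm.

We give such a design for both norms. Its subsystems are the overlapping $r$-hop neighborhoods of the actuators. Suppose that the graph has subexponential growth, that all states are within a bounded directed distance of the sensors and actuators, and that the coefficients are independent and bounded, with bounded densities. Theorem~\ref{thm:main} shows that, with high probability, a radius logarithmic in the number of states makes the ratio close to one whenever the network is stable. The sensors may be sparse and noisy, no interconnection signal is measured, and the stability margin may be arbitrarily small. For linear time-invariant controllers we also prove two converses. With disjoint subsystems the loss can be unbounded as the margin vanishes (Theorems~\ref{thm:disjoint} and \ref{thm:gen}). Under exponential growth, however slow, subsystems of linear size can be needed for any control action at all (Theorem~\ref{thm:exp}).

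The method is to solve relaxed optimal control problems on small neighborhoods, glue their solutions, and remove the gluing error exactly. Exactness is needed because a lightly damped environment can amplify any remaining error. The cutoffs used for gluing are kept constant where the network is poorly controllable or observable, so no error arises there.

Several ingredients come from earlier work. The affine description of closed loops is that of \citet{wang19}, and our correction formula extends their way of combining a state feedback with an observer. The controllers are parity relations in the sense of \citet{chow}. Quadratic partitions of unity come from localization in spectral theory \citep{cycon}, and slowly varying ones from Yu's property~A \citep{yu}. The $\Htwo$ iteration is of overlapping Schwarz type \citep{toselli}. The generic rank arguments follow the theory of structured systems \citep{lin,woude,murota}.

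Section~\ref{sec:design} presents the design for an arbitrary stable network and expresses the required radius through one parameter, the defect size. Section~\ref{sec:sparse} bounds this parameter for typical networks. Section~\ref{sec:limits} proves the converses, Section~\ref{sec:example} treats generator networks, and Section~\ref{sec:conc} concludes.

\medskip
\noindent\textbf{Notation}~
The stable proper real rational matrices form the set $\RH$. For $p\in\{2,\infty\}$, $\|\cdot\|_p$ is the $\mathcal H_p$-norm. We write $G^\sim(s)=G(-s)\tr$, $[X;Y]$ for vertical stacking, and $e_j$ for a unit vector. Every component of a signal is located at a node of a graph, and supports refer to these locations. A function $\chi$ on the nodes also denotes the diagonal matrix, of the size required, that multiplies each component by the value of $\chi$ at its node. The indicator of a set $\cS$ is $1_\cS$.

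\section{Retrofit Control with Overlapping Subsystems}\label{sec:design}

\subsection{Problem Formulation}

Take a directed graph on $\V=\{1,\dots,n\}$ that contains all self-loops and whose underlying undirected graph is connected. Let $\dist$ be the undirected distance and $\B(j,t)$ the closed ball of radius $t$ about $j$. The preexisting network is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+d,\qquad y=Cx+\eta .
\end{equation}
Each node carries one scalar state, and $A_{ik}=0$ unless $k\to i$ is an arc. The columns of $B$ are the $e_a$ with $a$ in the actuator set $\U$. The rows of $C$ are the $e_b\tr$ with $b$ in the sensor set $\Y$.

\begin{assumption}\label{as:basic}
The network \eqref{eq:sys} has the following properties.
\begin{description}
\item[(i)] The matrix $A$ is stable.
\item[(ii)] We have $|A_{ik}|\le M$ and $|\B(j,t)|\le g(t)$ for all $i,j,k,t$, where $g$ is nondecreasing and $t^{-1}\log g(t)\to0$.
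\end{description}
\end{assumption}

No stability margin is assumed. We put $\Delta=g(1)$, so that $\|A\|\le M\Delta$.

The \emph{model} of a set $\cS\subseteq\V$ consists of the arcs with an end in $\cS$, the entries of $A$ on them, and the sensor and actuator locations in $\cS$. With $\T=\V\setminus\cS$, the subsystem on $\cS$ obeys
\begin{equation}\label{eq:sub}
\dot x_\cS=A_{\cS\cS}x_\cS+A_{\cS\T}\gamma+(Bu+d)_\cS .
\end{equation}
An \emph{environment} of $\cS$ is a strictly proper linear time-invariant (LTI) system, of any finite order, from $A_{\T\cS}x_\cS$ to $\gamma$. It is \emph{admissible} if its interconnection with \eqref{eq:sub} is internally stable for $u=0$. The actual remainder of the network, with $\gamma=x_\T$, is one admissible environment.

Performance is measured by the $\mathcal H_p$-norm of the closed-loop map from $[d;\eta]$ to $[x;u]$. Let $J_p^\star$ be its infimum over all internally stabilizing proper LTI controllers $u=Ky$. These may use the entire model and all sensors.

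\begin{problem}\label{pr:main}
Given $p\in\{2,\infty\}$ and a radius $r$, find a rule that computes, for each $a\in\U$ and from the model of $\B(a,r)$ alone, a controller
\begin{equation}\label{eq:ctrl}
u_a=K_a^y y+K_a^u u .
\end{equation}
The rows $K_a^y,K_a^u\in\RH$ must be supported in $\B(a,r)$, and $K_a^u$ must be strictly proper. The requirements are as follows.
\begin{description}
\item[(A)] Let the controllers in any set $\mathcal I\subseteq\U$ be installed, with $u_a=0$ for $a\notin\mathcal I$. Then the closed loop is internally stable for every admissible environment of $\bigcup_{a\in\mathcal I}\B(a,r)$.
\item[(B)] When all controllers are installed in \eqref{eq:sys}, the closed-loop norm $J_p$ is close to $J_p^\star$.
\end{description}
\end{problem}

For a single installed controller, \textbf{(A)} is the usual retrofit requirement. In general it lets the operators plug in and out independently.

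\subsection{Solution via Gluing of Local Responses}

Define
\[
F=\begin{bmatrix}sI-A&-B\end{bmatrix},\quad
H=\begin{bmatrix}sI-A\\-C\end{bmatrix},\quad
E_1=\begin{bmatrix}I&0\end{bmatrix},\quad
E_2=\begin{bmatrix}I\\0\end{bmatrix},
\]
with sizes such that $FE_2=E_1H=sI-A$. We call $\Phi\in\RH$ \emph{achievable} if
\begin{equation}\label{eq:ach}
F\Phi=E_1,\qquad \Phi H=E_2 .
\end{equation}
The closed-loop map of every stabilizing controller $K$ is achievable \citep{wang19}. Indeed, it equals
\[
\begin{bmatrix}I\\KC\end{bmatrix}(sI-A-BKC)^{-1}\begin{bmatrix}I&BK\end{bmatrix}
+\begin{bmatrix}0&0\\0&K\end{bmatrix},
\]
which satisfies \eqref{eq:ach} by substitution. Let $\Phi_a$ denote the row of $\Phi$ that belongs to $u_a$. The second equation in \eqref{eq:ach} gives $\Phi_aH=0$, and this relation alone yields the retrofit property.

\begin{lemma}\label{lem:impl}
Let Assumption~\ref{as:basic}~\textbf{(i)} hold. For each $a\in\U$, let $\Phi_a\in\RH$ be a row supported in $\B(a,r)$ with $\Phi_aH=0$. Then the controllers
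\begin{equation}\label{eq:impl}
u_a=\Phi_a\,[-Bu;\,y],
\end{equation}
each with a stable realization, have the form \eqref{eq:ctrl} and satisfy \textbf{(A)}. If the $\Phi_a$ are rows of one achievable $\Phi$ and all are installed, then the closed-loop map is $\Phi$.
\end{lemma}

\begin{proof}
Write $\Phi_a=[\Phi_a^d\ \ \Phi_a^\eta]$. Since $\Phi_a^d(sI-A)=\Phi_a^\eta C$, the row $\Phi_a^d$ is strictly proper. Let $\cS$ be the union in \textbf{(A)}, attach an admissible environment, and put $\tilde x=(x_\cS,\gamma)$. For any input $u$, \eqref{eq:sub} shows that
\[
[-Bu;\,y]=[d;\,\eta]-H\tilde x
\]
in all components located in $\cS$. For $a\in\mathcal I$, the right side of \eqref{eq:impl} therefore equals $\Phi_a[d;\eta]$.

Now cut the loop at the controller outputs. What remains is a stable network followed by stable filters. It has no feedthrough from $u$, and its transfer matrix from $u$ to the controller outputs is zero. Closing the loop thus leaves the characteristic polynomial unchanged, which proves \textbf{(A)}. If all controllers are installed, $u$ is given by the input rows of $\Phi$. Then $F\Phi=E_1$ shows that $x$ is given by the state rows.
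\end{proof}

It remains to compute a nearly optimal achievable $\Phi$ locally. Fix an integer $\rho\ge1$ and a number $\mu>0$.

\begin{definition}\label{def:reg}
A node $j$ is \emph{regular} if there are a column $Y_j$ and a row $Z_j$, supported in $\B(j,\rho)$, such that
\[
FY_j=e_j,\qquad Z_jH=e_j\tr ,
\]
and each has the form $\sum_{k=1}^{\rho}v_k(s+1)^{-k}$ with real vectors satisfying $\sum_k\|v_k\|\le\mu$.

Give an undirected edge length one if both ends are regular, and length zero otherwise. Let $\dist'$ be the resulting pseudometric. Its classes of points at distance zero are called \emph{clusters}. The \emph{defect size} is the least integer $\ell\ge0$ such that
\begin{equation}\label{eq:defect}
\dist(i,k)\le2\dist'(i,k)+\ell\qquad\text{for all }i,k\in\V .
\end{equation}
\end{definition}

At a regular node, a disturbance can be confined to a neighborhood, and the state can be estimated from that neighborhood. Regularity is a finite-dimensional convex feasibility problem for the model of $\B(j,\rho)$. Every network has a defect size, and $\ell=0$ if all nodes are regular.

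Whenever a local problem has several solutions, we select one by a fixed rule that depends only on the data of that problem. All designers who meet the problem then obtain the same solution. We say that a matrix produced by the design is \emph{$b$-local} if its rows at each node $i$ are supported in $\{k:\dist'(i,k)\le b\}$ and are computed by reading only the model of that set. Note that $\dist'\le\dist$.

Let $Y$ have columns $Y_j$ and $Z$ have rows $Z_j$, taken to be zero at irregular nodes. Then
\[
FY=ZH=D,
\]
where $D$ is the indicator of the regular nodes. Each node lies in the supports of at most $g(\rho)$ columns of $Y$. The Cauchy--Schwarz inequality gives $\|(s+1)Y\|_\infty\le\mu\sqrt{g(\rho)}$, and likewise for $Z$. Also, $F/(s+1)$ and $H/(s+1)$ have $\Hinf$-norm at most $2+M\Delta$. Hence
\[
\kappa:=1+\mu(2+M\Delta)\sqrt{g(\rho)}
\]
bounds the $\Hinf$-norms of $Y$, $Z$, $I-YF$ and $I-HZ$.

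A finite family of nonzero functions $\chi_\alpha:\V\to[0,1]$ is a \emph{$\delta$-partition} if each is constant on every cluster and
\[
\sum_\alpha\chi_\alpha^2=1,\qquad
\sum_\alpha\bigl(\chi_\alpha(i)-\chi_\alpha(k)\bigr)^2\le\delta^2\quad\text{for adjacent }i,k .
\]
Let $\Omega_\alpha$ consist of the nodes within distance one of the support of $\chi_\alpha$. The \emph{local problem} for $\alpha$ is to minimize $\|\Theta_\alpha\|_p$ over $\Theta_\alpha\in\RH$ supported in $\Omega_\alpha\times\Omega_\alpha$, subject to
\begin{equation}\label{eq:local}
\chi_\alpha(F\Theta_\alpha-E_1)\chi_\alpha=0,\qquad
\chi_\alpha(\Theta_\alpha H-E_2)\chi_\alpha=0 .
\end{equation}
This problem is convex and involves only the model of $\Omega_\alpha$. It is also a relaxation of the global problem. Since $\chi_\alpha F=\chi_\alpha F1_{\Omega_\alpha}$ and $H\chi_\alpha=1_{\Omega_\alpha}H\chi_\alpha$,
\begin{equation}\label{eq:relax}
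1_{\Omega_\alpha}\Phi1_{\Omega_\alpha}\ \text{ satisfies \eqref{eq:local} for every achievable }\Phi .
\end{equation}
The infimum is positive, because \eqref{eq:local} keeps $\Theta_\alpha(1)$ away from zero. It can therefore be attained within any factor greater than one.

\begin{lemma}\label{lem:glue}
Let Assumption~\ref{as:basic} hold, let $\{\chi_\alpha\}$ be a $\delta$-partition, and let the $\Theta_\alpha$ be feasible for the local problems. Put
\[
\Theta=\sum_\alpha\chi_\alpha\Theta_\alpha\chi_\alpha,\qquad
\Lambda_1=F\Theta-E_1,\qquad \Lambda_2=\Theta H-E_2 .
\]
Then
\begin{equation}\label{eq:repair}
\Phi=\Theta-Y\Lambda_1-(I-YF)\Lambda_2Z
\end{equation}
is achievable, and for $p\in\{2,\infty\}$,
\begin{equation}\label{eq:gluebd}
\|\Phi\|_p\le(1+2\kappa^2M\Delta\delta)\,\|\diag(\Theta_\alpha)\|_p .
\end{equation}
\end{lemma}

\begin{proof}
The commutator $\Gamma_\alpha=A\chi_\alpha-\chi_\alpha A$ has entries $A_{ik}(\chi_\alpha(k)-\chi_\alpha(i))$. A nonzero entry joins two different clusters, so both of its ends are regular. Thus $D\Gamma_\alpha=\Gamma_\alpha=\Gamma_\alpha D$. Moreover,
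\begin{equation}\label{eq:comm}
F\chi_\alpha=\chi_\alpha F-[\Gamma_\alpha\ \ 0],\qquad
\chi_\alpha H=H\chi_\alpha+[\Gamma_\alpha;0].
\end{equation}
Together with \eqref{eq:local} and $\sum\chi_\alpha^2=1$, this gives
\begin{equation}\label{eq:res}
\Lambda_1=-\sum_\alpha[\Gamma_\alpha\ \ 0]\,\Theta_\alpha\chi_\alpha,\qquad
\Lambda_2=\sum_\alpha\chi_\alpha\Theta_\alpha\,[\Gamma_\alpha;0].
\end{equation}
So $\Lambda_1,\Lambda_2\in\RH$, $D\Lambda_1=\Lambda_1$ and $\Lambda_2D=\Lambda_2$. Also $F\Lambda_2=\Lambda_1H$, since both equal $F\Theta H-(sI-A)$. Therefore
\begin{align*}
F\Phi&=E_1+\Lambda_1-D\Lambda_1-(I-D)\Lambda_1HZ=E_1,\\
\Phi H&=E_2+\Lambda_2-YF\Lambda_2-(I-YF)\Lambda_2=E_2 .
\end{align*}

For any vector $v$, the Cauchy--Schwarz inequality yields
\[
\sum_\alpha\|\Gamma_\alpha v\|^2
\le M^2\Delta\sum_i\sum_{k\in\B(i,1)}|v_k|^2\sum_\alpha\bigl(\chi_\alpha(k)-\chi_\alpha(i)\bigr)^2
\le(M\Delta\delta)^2\|v\|^2 ,
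\]
and the same holds for the transposes. Hence the block row and the block column formed by the $\Gamma_\alpha$ have norm at most $M\Delta\delta$. Those formed by the $\chi_\alpha$ have norm one. By \eqref{eq:res}, each of $\Theta,\Lambda_1,\Lambda_2$ is the product of such a block row, $\diag(\Theta_\alpha)$, and such a block column. The bound \eqref{eq:gluebd} now follows from \eqref{eq:repair}.
\end{proof}

For the $\Hinf$-norm, we apply the lemma with slowly varying cutoffs. Below, $c_0\ge1$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:hinf}
Let Assumption~\ref{as:basic} hold. For an integer $t\ge3$, put $\tau=t^{-1}\log(t\,g(3t))$. There is a $c_0\rho(t+1)$-local achievable $\Phi$ such that, if $t\ge\ell$ and $\tau\le1$,
\[
\|\Phi\|_\infty\le(1+12\kappa^2M\Delta\tau)(1+\tau)J_\infty^\star .
\]
\end{lemma}

\begin{proof}
For $\alpha\in\V$ define
\[
\phi_\alpha(i)=\max\{e^{-\tau\dist'(\alpha,i)}-e^{-\tau t},0\},\qquad
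\chi_\alpha(i)=\phi_\alpha(i)/\|\phi(i)\| ,
\]
where $\phi(i)=(\phi_\alpha(i))_\alpha$. We have $\|\phi(i)\|\ge\phi_i(i)\ge2/3$. The $\chi_\alpha$ are constant on clusters and their squares sum to one. Solve each local problem within a factor $1+\tau$, and let $\Phi$ be given by \eqref{eq:repair}. It is achievable by Lemma~\ref{lem:glue}.

The rows of $\Theta$ at $i$ involve only the $\alpha$ with $\dist'(\alpha,i)<t$. Each such $\Omega_\alpha$ lies within $\dist'$-distance $2t$ of $i$. The values of $\chi_\alpha$ on it are determined by which nodes within $\dist'$-distance $3t+1$ of $i$ are regular. Each term of \eqref{eq:repair} adds at most four factors from $F,H,Y,Z$. So $\Phi$ is $c_0\rho(t+1)$-local.

Now let $t\ge\ell$ and $\tau\le1$. For adjacent $i$ and $k$,
\[
|\phi_\alpha(i)-\phi_\alpha(k)|\le(e^\tau-1)e^{-\tau\dist'(\alpha,i)}\le2\tau\bigl(\phi_\alpha(i)+e^{-\tau t}\bigr).
\]
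The left side vanishes unless $\dist'(\alpha,i)\le t$. By \eqref{eq:defect}, this holds for at most $g(3t)$ indices $\alpha$. Since $e^{-\tau t}\sqrt{g(3t)}\le1/3$,
\[
\|\phi(i)-\phi(k)\|\le2\tau\bigl(\|\phi(i)\|+\tfrac13\bigr)\le3\tau\|\phi(i)\| .
\]
The normalized vectors then differ by at most $6\tau$, so we may take $\delta=6\tau$. By \eqref{eq:relax}, $\|\Theta_\alpha\|_\infty\le(1+\tau)J_\infty^\star$ for every $\alpha$. Apply \eqref{eq:gluebd}.
\end{proof}

For the $\Htwo$-norm, gluing supplies a starting point, which we improve by a local iteration.

\begin{lemma}\label{lem:h2}
Let Assumption~\ref{as:basic} hold, and put $\lambda=\kappa^2g(\rho+1)$ and $c_1=2\sqrt\Delta\,(1+3\kappa^2M\Delta)$. For each integer $t\ge0$, there is a $c_0\rho(t+1)$-local achievable $\Phi^{(t)}$ with
\[
\|\Phi^{(t)}\|_2^2\le\bigl(1+c_1^2(1-\lambda^{-2})^{2t}\bigr)(J_2^\star)^2 .
\]
\end{lemma}

\begin{proof}
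The indicators of the clusters form a $\sqrt2$-partition. Solve its local problems within a factor two, and let $\Phi^{(0)}$ be given by \eqref{eq:repair}. This matrix is $c_0\rho$-local. Each node lies in at most $\Delta$ of the sets $\Omega_\alpha$, so \eqref{eq:relax} gives $\sum_\alpha\|\Theta_\alpha\|_2^2\le4\Delta(J_2^\star)^2$. Hence $\|\Phi^{(0)}\|_2\le c_1J_2^\star$.

In the real Hilbert space $\Htwo$ of matrices of the size of $\Phi$, consider the closed subspace
\[
\K=\{\Xi:\ F\Xi=0,\ \Xi H=0\}.
\]
For a cluster $\Q$, let $\Q^+$ be the set of nodes within distance $\rho+1$ of it. Let $\Pi_{\Q\Q'}$ be the orthogonal projection onto the elements of $\K$ supported in $\Q^+\times\Q'^+$. Define
\[
\cP\Xi=\sum_{\Q,\Q'}\Pi_{\Q\Q'}\bigl[(I-YF)\,1_\Q\,\Xi\,1_{\Q'}\,(I-HZ)\bigr].
\]
The range of $\cP$ lies in $\K$. Each matrix position belongs to at most $g(\rho+1)^2$ of the sets $\Q^+\times\Q'^+$, so $\|\cP\|\le\lambda$.

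Let $\Xi\in\K$. By \eqref{eq:comm}, applied to $1_\Q$,
\[
F(I-YF)1_\Q\Xi=(I-D)F1_\Q\Xi=0 ,
\]
and in the same way $\Xi1_{\Q'}(I-HZ)H=0$. So each bracket in the definition of $\cP$ lies in $\K$. It is supported in $\Q^+\times\Q'^+$, and the projection leaves it unchanged. Summing gives $\cP\Xi=(I-YF)\Xi(I-HZ)=\Xi$. Consequently,
\[
\|\Xi\|_2^2=\langle\cP^*\Xi,\Xi\rangle\le\|\cP^*\Xi\|_2\|\Xi\|_2 ,
\]
so $I\preceq\cP\cP^*\preceq\lambda^2I$ on $\K$. On the orthogonal complement of $\K$ we have $\cP^*=0$.

Now iterate
\[
\Phi^{(t+1)}=\Phi^{(t)}-\lambda^{-2}\cP\cP^*\Phi^{(t)} .
\]
The component orthogonal to $\K$ does not change. It is common to all achievable matrices in $\Htwo$, so its norm is at most $J_2^\star$. The component in $\K$ contracts by the factor $1-\lambda^{-2}$ at each step. This proves the bound, and every iterate satisfies \eqref{eq:ach}.

It remains to check rationality and locality. With $\Pi_+$ denoting the projection of $\mathcal L_2$ onto $\Htwo$,
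\[
\cP^*\Xi=\sum_{\Q,\Q'}1_\Q\,\Pi_+\bigl[(I-YF)^\sim(\Pi_{\Q\Q'}\Xi)(I-HZ)^\sim\bigr]1_{\Q'} .
\]
After the entries are stacked, the range of $\Pi_{\Q\Q'}$ is the kernel in $\Htwo$ of a polynomial matrix. The scalar functions in $\RH$ form a principal ideal domain, so this kernel, if nonzero, is $V\Htwo$ for some $V$ that is left invertible over $\RH$. By inner--outer factorization, $V$ can be taken inner \citep{vidyasagar}. The projection is then $V\Pi_+V^\sim$. Hence $\cP$ and $\cP^*$ preserve rationality.

Finally, the $(i,k)$ entry of $\cP\Xi$ or $\cP^*\Xi$ uses only entries of $\Xi$ whose indices are within $\dist'$-distance $\rho+1$ of $i$ and $k$. It uses only model data within $\dist'$-distance $4(\rho+1)$ of these two nodes. One iteration thus increases the locality parameter by at most $c_0\rho$.
\end{proof}

These lemmas combine into the following solution of Problem~\ref{pr:main}.

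\begin{theorem}\label{thm:design}
Fix $g,M,\rho,\mu$. There are a constant $c$, depending only on these data, and a design rule for each $p\in\{2,\infty\}$ and each $r$, with the following properties. For every network satisfying Assumption~\ref{as:basic}, requirement \textbf{(A)} holds. If moreover $r\ge c(1+\ell)$, the two designs satisfy, respectively,
\begin{equation}\label{eq:main}
J_2\le\bigl(1+e^{-r/c}\bigr)J_2^\star,\qquad
J_\infty\le\Bigl(1+c\,\frac{\log(r\,g(r))}{r}\Bigr)J_\infty^\star .
\end{equation}
\end{theorem}

\begin{proof}
Put $t=\lfloor r/(8c_0\rho)\rfloor$. The designer at $a$ computes the row $\Phi_a$ of the matrix in Lemma~\ref{lem:hinf} or Lemma~\ref{lem:h2}, and installs \eqref{eq:impl}. The zero row is used instead if $t<3$, if the computation calls for data outside the model of $\B(a,r)$, or if the row is not supported in that ball. In every case $\Phi_aH=0$, so \textbf{(A)} follows from Lemma~\ref{lem:impl}.

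Let $r\ge c(1+\ell)$ with $c$ large. Then $t\ge\max\{3,\ell\}$, and $\tau\le1$ by the growth condition. By \eqref{eq:defect}, each row and the data used for it lie within distance $2c_0\rho(t+1)+\ell\le r$ of $a$. So no designer falls back on the zero row, and the closed-loop map is the matrix of the lemma. Since $r/(16c_0\rho)\le t\le r/3$, its bound gives \eqref{eq:main} after $c$ is enlarged.
\end{proof}

\subsection{Several Remarks}

\subsubsection{Output Rectifier}
Since $\Phi_a=\Phi_a(I-HZ)$, the controller \eqref{eq:impl} applies $\Phi_a$ to the signal $(I-HZ)[-Bu;y]$. When all nodes are regular, this signal equals $(I-HZ)[d;\eta]$. The filter $I-HZ$ then plays the role of the output rectifier of \citet{ishizaki18}. It removes the effect of the environment and of the other operators.

\subsubsection{Independence of the Operators}
The rule uses neither $n$, nor $\ell$, nor $J_p^\star$. Stability rests only on the relation $\Phi_aH=0$, which each operator can check in the local model. It is therefore retained if the operators choose different norms or radii. The bounds \eqref{eq:main} require all of them to follow the same rule.

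\subsubsection{Scope of the Guarantee}
The local models are exact, and measurements and input commands are shared within each ball without delay. As the proof of Lemma~\ref{lem:impl} shows, the eigenvalues of $A$ remain eigenvalues of the closed loop. The design limits how strongly $d$ and $\eta$ excite them. Errors in the models or in the shared commands are not covered by \eqref{eq:main}.

\section{Retrofit Control with Sparse Sensors and Actuators}\label{sec:sparse}

\subsection{Problem Formulation}

Theorem~\ref{thm:design} is useful when the defect size is small. Some condition on the coefficients is needed for this, because symmetries can make even a densely actuated network uncontrollable. We use the following one.

\begin{assumption}\label{as:sparse}
There are an integer $R\ge1$ and a number $\sigma>0$ with the following properties.
\begin{description}
\item[(i)] Every node can be reached from $\U$, and can reach $\Y$, by a directed path with at most $R$ arcs.
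\item[(ii)] The entries of $A$ on the arcs, including the self-loops, are independent random variables in $[-M,M]$ with densities at most $1/\sigma$.
\end{description}
\end{assumption}

The constant $R$ is arbitrary, so sensors and actuators may occupy a small fraction of the nodes. Part~\textbf{(ii)} covers any nominal network whose coefficients are perturbed independently and uniformly in intervals of length $\sigma$.

\begin{problem}\label{pr:sparse}
Under Assumptions~\ref{as:basic}~\textbf{(ii)} and \ref{as:sparse}, find $\rho$ and $\mu$, independent of $n$, for which the defect size is small with high probability.
\end{problem}

\subsection{Solution}

Let $N(\cS)$ be the set of nodes that receive an arc from $\cS$. It contains $\cS$. We first find around each node a set in which the state equations without an input have more unknowns than constraints. Using the growth condition, fix an integer $q\ge1$ with
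\begin{equation}\label{eq:q}
g(qR)<\bigl(1+1/g(R)\bigr)^q .
\end{equation}

\begin{lemma}\label{lem:hall}
Under Assumptions~\ref{as:basic}~\textbf{(ii)} and \ref{as:sparse}~\textbf{(i)}, each node $j$ belongs to a set $\cS\subseteq\B(j,qR)$ with the following property. For every nonempty $\X\subseteq N(\cS)\setminus\U$, the set $\cS_\X$ of nodes of $\cS$ that send an arc into $\X$ satisfies $|\cS_\X|>|\X|$.
\end{lemma}

\begin{proof}
Put $f(\cS)=|N(\cS)\setminus\U|-|\cS|$. Among the minimizers of $f$ over subsets of $\B(j,qR)$, choose one of least cardinality. For $\X$ as in the statement, $\cS_\X$ is nonempty and $N(\cS\setminus\cS_\X)$ misses $\X$. Hence
\[
f(\cS)<f(\cS\setminus\cS_\X)\le f(\cS)-|\X|+|\cS_\X| ,
\]
which is the required inequality.

Suppose that $j\notin\cS$. Put $\mathcal Z=\U\cup N(\cS)$ and $\W_t=\B(j,t)\setminus\cS$, so that $|\W_0|=1$. For $t\le qR$, minimality gives
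\[
0\le f(\cS\cup\W_t)-f(\cS)=|N(\W_t)\setminus\mathcal Z|-|\W_t| .
\]
Since $N(\W_t)\setminus\mathcal Z\subseteq\W_{t+1}\setminus\mathcal Z$, we obtain
\begin{equation}\label{eq:grow}
|\W_{t+1}|\ge|\W_t|+|\W_{t+1}\cap\mathcal Z| .
\end{equation}
For $i\notin\cS$, take a path of at most $R$ arcs from $\U$ to $i$, and consider its last node in $\mathcal Z$. That node is not in $\cS$, for otherwise it would have a successor on the path, lying in $N(\cS)$. So each node of $\W_t$ is within distance $R$ of $\W_{t+R}\cap\mathcal Z$, and $|\W_t|\le g(R)|\W_{t+R}\cap\mathcal Z|$. Applying \eqref{eq:grow} at $t+R-1$ gives
\[
|\W_{t+R}|\ge\bigl(1+1/g(R)\bigr)|\W_t|\qquad\text{for }t\le(q-1)R .
\]
Thus $|\W_{qR}|\ge(1+1/g(R))^q$, contrary to \eqref{eq:q}.
\end{proof}

Put $\nu=1+\lceil\max\{qR,\,g(qR+1)\}\rceil$.

\begin{lemma}\label{lem:poly}
Under the assumptions of Lemma~\ref{lem:hall}, the following holds for almost every $A$ on the graph. For each $j$ there are a polynomial column $X_j$ and a polynomial row $\tilde X_j$, of degree less than $\nu$ and supported in $\B(j,\nu)$, with
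\begin{equation}\label{eq:poly}
FX_j=e_j,\qquad \tilde X_jH=e_j\tr .
\end{equation}
If the graph is symmetric, this also holds for almost every symmetric $A$.
\end{lemma}

\begin{proof}
Take $\cS$ from Lemma~\ref{lem:hall} and put $\mathcal R=N(\cS)\setminus\U$. We claim that, for almost every $A$, the pencil $P(s)=(sI-A)_{\mathcal R\cS}$ has full row rank at every $s\in\mathbb C$.

Regard the free entries of $A$ as $m$ complex unknowns, and fix a nonempty $\X\subseteq\mathcal R$. Consider vectors $\varphi$ with support exactly $\X$ and with one specified entry equal to one. The pairs $(s,\varphi)$ form a set of dimension $|\X|$. For each pair, $\varphi\tr P(s)=0$ imposes the affine equations
\[
\sum_i\varphi_iA_{ik}=s\varphi_k,\qquad k\in\cS_\X ,
\]
where $\varphi$ is extended by zero. Each equation contains an unknown that is absent from the others. It is $A_{kk}$ if $k\in\X$, and otherwise it is $A_{ik}$ for an arc $k\to i$ with $i\in\X$. This remains true when $A_{ik}=A_{ki}$, because in the second case the coefficient of that unknown in equation $i$ is $\varphi_k=0$.

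The solutions $(A,s,\varphi)$ therefore form a constructible set of dimension at most $m+|\X|-|\cS_\X|<m$. Its projection to the coordinates of $A$ lies in a proper algebraic subset, whose real points have measure zero. There are finitely many $\X$, so the claim follows.

The Kronecker form \citep{gantmacher} of a pencil with full row rank on $\mathbb C$ has only right singular blocks and blocks at infinity. Each of these has a polynomial right inverse of degree less than its number of rows. So there is a real polynomial vector $\xi$, supported in $\cS$ and of degree less than $|\mathcal R|$, such that $(sI-A)\xi-e_j$ vanishes on $\mathcal R$. (If $\mathcal R$ is empty, take $\xi=0$.) Since $j\in\cS$, this difference is supported in $N(\cS)\cap\U$ and equals $B\upsilon$ for a polynomial vector $\upsilon$. Take $X_j=[\xi;\upsilon]$. Reversing the arcs and replacing $\U$ by $\Y$ gives $\tilde X_j$.
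\end{proof}

In a large random network, some of these polynomials may have large coefficients. The next lemma shows that such nodes are too scattered to matter.

\begin{lemma}\label{lem:prob}
Let Assumptions~\ref{as:basic}~\textbf{(ii)} and \ref{as:sparse} hold, and put $\rho=2\nu$. There is a $\mu$, depending only on $g,M,R,\sigma$, such that
\[
\Pr(\ell>h)\le2n\,2^{-h}\quad\text{for every integer }h\ge0,\qquad \Pr(\ell=0)>0 .
\]
\end{lemma}

\begin{proof}
Call $j$ \emph{good} if the polynomials in Lemma~\ref{lem:poly} can be chosen with all coefficient vectors of norm at most $\mu_0$. This is a closed condition on the model of $\B(j,\nu)$. By Lemma~\ref{lem:poly}, the set of local coefficients in $[-M,M]$ that violate it decreases to a null set as $\mu_0\to\infty$. Up to isomorphism, there are finitely many possibilities for the graph on $\B(j,\nu+1)$ with its sensors and actuators, and the densities are bounded. So the probability that $j$ is not good tends to zero as $\mu_0\to\infty$, uniformly over all nodes and networks under consideration.

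Suppose that all nodes of $\B(j,\nu)$ are good. Let $X$ have the columns $X_i$ at those nodes and zero elsewhere, and put
\[
Y_j=\frac{X(s)(A+I)^\nu e_j}{(s+1)^\nu}+E_2\sum_{k=1}^{\nu}\frac{(A+I)^{k-1}e_j}{(s+1)^k}.
\]
Multiplication by $F$ turns the first term into $(s+1)^{-\nu}(A+I)^\nu e_j$. The second term telescopes to $e_j$ minus the same vector. Hence $FY_j=e_j$. The row $Z_j$ is obtained dually. So $j$ is regular for some $\mu$ depending only on $\mu_0,\nu,M,g$.

Let $\mathcal D_j$ be the event that $\B(j,\nu)$ contains a node that is not good. It depends only on the model of $\B(j,\rho)$, so it is independent of the family of events at distance more than $2\rho+1$. Put $g_1=g(2\rho+1)$, and choose $\mu_0$ so that
\[
\Pr(\mathcal D_j)\le\pi_0:=(4\Delta)^{-4g_1}.
\]

If $\ell>h$, there are $i,k$ with $\dist(i,k)>2\dist'(i,k)+h$. Take a self-avoiding path that attains $\dist'(i,k)$. It has $m>h$ edges, of which more than $m/2$ have length zero. So it contains at least $m/4$ irregular nodes. At least $m/(4g_1)$ of them can be chosen at mutual distances greater than $2\rho+1$. There are at most $n\Delta^m$ paths with $m$ edges, and each has $2^{m+1}$ sets of nodes. Hence
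\[
\Pr(\ell>h)\le\sum_{m>h}n\Delta^m2^{m+1}\pi_0^{m/(4g_1)}=2n\,2^{-h}.
\]

The Lov\'asz local lemma \citep{alon} states that finitely many events of probability at most $\pi_0$, each independent of all but at most $g_1-1$ others, can be avoided with positive probability if $e\pi_0g_1\le1$. This applies to the $\mathcal D_j$. When none occurs, all nodes are regular and $\ell=0$.
\end{proof}

Lemma~\ref{lem:prob} solves Problem~\ref{pr:sparse} and leads to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic}~\textbf{(ii)} and \ref{as:sparse} hold. There are a constant $c$ and design rules for Problem~\ref{pr:main}, depending only on $g,M,R,\sigma$, with the following properties.
\begin{description}
\item[(a)] Requirement \textbf{(A)} holds for every $r$ and every stable realization of $A$.
\item[(b)] For each $\varepsilon\in(0,1)$, outside an event of probability at most $\varepsilon$, every stable realization satisfies \eqref{eq:main} for all $r\ge c\log(2n/\varepsilon)$.
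\item[(c)] With positive probability all nodes are regular. Every stable realization of this kind satisfies \eqref{eq:main} for all $r\ge c$.
\end{description}
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:design} with the $\rho$ and $\mu$ of Lemma~\ref{lem:prob}. For \textbf{(b)}, take $h=\lceil\log_2(2n/\varepsilon)\rceil$ and enlarge $c$. Part \textbf{(c)} follows from the last paragraph of the proof of that lemma.
\end{proof}

For fixed $\varepsilon$, the smallest radius in \textbf{(b)} gives subsystems with $n^{o(1)}$ states, and both ratios tend to one as $n\to\infty$. Under polynomial growth, the subsystem size is polylogarithmic in $n$. The probability in \textbf{(b)} is not conditioned on stability. Section~\ref{sec:example} treats a class in which every realization is stable and the margin is arbitrarily small.

\section{Limitations of Retrofit Control}\label{sec:limits}

In this section, a \emph{retrofit controller for $\cS$} is any proper LTI controller from the sensors in $\cS$ to the actuators in $\cS$ that gives internal stability for every admissible environment of $\cS$. Its designer may know all of $A$.

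We use Theorem~1 of \citet{ishizaki21}. It concerns a stable plant $P$ with inputs $(v,u)$ and outputs $(w,y)$. It states that $u=Ky$ preserves internal stability for every LTI feedback from $w$ to $v$ that is internally stable with $P$, if and only if $\hat K=K(I-P_{yu}K)^{-1}$ is stable and $P_{wu}\hat KP_{yv}=0$.

Apply this to the stable network \eqref{eq:sys}, with $\T=\V\setminus\cS$, $v=d_\T$ and $w=x_\T$. Any such feedback, combined with the dynamics on $\T$, is an admissible environment of $\cS$. Put $G=(sI-A)^{-1}$, and let $B_\cS$ and $C_\cS$ be the parts of $B$ and $C$ belonging to $\cS$. Every retrofit controller $K$ for $\cS$ then satisfies
\begin{equation}\label{eq:inv}
1_\T GB_\cS\,\hat K\,C_\cS G1_\T=0,\qquad \hat K=K(I-C_\cS GB_\cS K)^{-1}.
\end{equation}

\subsection{Disjoint Subsystems}

Partition $\V$ into two or more sets $\cS_i$. Write $A=A_{\rm d}+A_{\rm o}$, where $A_{\rm d}$ is the block diagonal part, and suppose that $A_{\rm o}\ne0$.

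\begin{theorem}\label{thm:disjoint}
Let $A$ be stable. If a retrofit controller is installed on each $\cS_i$, the closed-loop norm satisfies
\begin{equation}\label{eq:lower}
J_p\ge\|A_{\rm o}(sI-A)^{-1}A_{\rm o}\|_p\,/\,\|A_{\rm o}\|^2,\qquad p\in\{2,\infty\}.
\end{equation}
The right side tends to infinity along any sequence of stable matrices whose limit has an imaginary eigenvalue that is not an eigenvalue of its block diagonal part.
\end{theorem}

\begin{proof}
Let $G_i^0=(sI-A_{\cS_i\cS_i})^{-1}$, and let $G_i$ be the corresponding map of the isolated subsystem with its controller. Suppose first that only controller $i$ is installed, and write $\cS=\cS_i$. The map from $d$ to $x$ is $G+GB_\cS\hat KC_\cS G$. By \eqref{eq:inv}, its block on $\T\times\T$ equals that of $G$. These two blocks are the inverses of
\[
sI-A_{\T\T}-A_{\T\cS}G_iA_{\cS\T}\qquad\text{and}\qquad sI-A_{\T\T}-A_{\T\cS}G_i^0A_{\cS\T}.
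\]
So $A_{\T\cS}(G_i-G_i^0)A_{\cS\T}=0$. Summing over $i$, with $\bar G=\diag(G_i)$ and $\bar G^0=\diag(G_i^0)$, gives $A_{\rm o}\bar GA_{\rm o}=A_{\rm o}\bar G^0A_{\rm o}$.

With all controllers installed, the map from $d$ to $x$ is $\Phi_{xd}=(\bar G^{-1}-A_{\rm o})^{-1}$. For large $|s|$,
\[
A_{\rm o}\Phi_{xd}A_{\rm o}=\sum_{k\ge1}A_{\rm o}(\bar GA_{\rm o})^k=\sum_{k\ge1}A_{\rm o}(\bar G^0A_{\rm o})^k=A_{\rm o}GA_{\rm o}.
\]
This is an identity of rational matrices, and it implies \eqref{eq:lower}.

Finally, $G=\bar G^0+\bar G^0A_{\rm o}\bar G^0+\bar G^0(A_{\rm o}GA_{\rm o})\bar G^0$ for every $A$. So an eigenvalue of $A$ that is not an eigenvalue of $A_{\rm d}$ is a pole of $A_{\rm o}GA_{\rm o}$. For the limiting matrix, this function is neither bounded nor square integrable on the imaginary axis. Pointwise convergence and Fatou's lemma give the divergence.
\end{proof}

\subsection{Networks of Exponential Growth}

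\begin{theorem}\label{thm:exp}
For every $\beta>1$ there are positive constants $c_2,c_3,R$ and arbitrarily large connected graphs, with sensors and actuators, that have the following properties. The balls satisfy $|\B(j,t)|\le c_2\beta^t$, and Assumption~\ref{as:sparse}~\textbf{(i)} holds. For almost every stable $A$ on the graph and every $\cS$ with $|\cS|\le c_3n$, the only retrofit controller for $\cS$ is zero.
\end{theorem}

\begin{proof}
There are arbitrarily large connected undirected graphs, with $n_0$ vertices and degrees at most a constant $\Delta_0$, in which the closed neighborhood satisfies $|N(\W)|\ge2|\W|$ whenever $|\W|\le n_0/4$. A fixed power of a bounded-degree expander family has this property \citep{hoory}. Let $\U=\Y$ be a maximal set of vertices at mutual distances at least three. Every vertex is within distance two of $\U$, and its closed neighborhood contains at most one element of $\U$. So $|N(\W)\setminus\U|\ge|\W|$ whenever $|\W|\le n_0/4$.

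By Hall's theorem, each such $\W$ has an injection $\pi$ into $N(\W)\setminus\U$ with $\pi(i)\in N(\{i\})$. Start at each element of $\U\cap\W$ and iterate $\pi$. Since $\pi$ is injective and its image misses $\U$, this produces vertex-disjoint paths that leave $\W$.

Replace each edge by a path of $h$ edges, with arcs in both directions, and add self-loops. Then
\[
n\le(1+h\Delta_0)n_0,\qquad |\B(j,t)|\le(1+h\Delta_0)(1+\Delta_0)^{t/h+1}.
\]
A large fixed $h$ gives the growth bound, and we take $R=3h$ and $c_3=1/(4+4h\Delta_0)$.

Let $|\cS|\le c_3n$, and let $\W$ be the set of original vertices in $\cS$. The subdivided paths join the actuators in $\cS$ to $\T$ and are disjoint. If $A$ is one on their arcs and zero elsewhere, the columns of $1_\T GB_\cS$ have disjoint nonempty supports. So this rational matrix has full column rank for all $A$ outside a proper algebraic set. Reversing the paths shows in the same way that $C_\cS G1_\T$ has full row rank. There are finitely many $\cS$, and \eqref{eq:inv} now gives $\hat K=0$, hence $K=0$.
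\end{proof}

The conclusion extends to families \eqref{eq:ctrl} that satisfy \textbf{(A)} and whose subsystems have at most $c_3n$ nodes. Installed alone, controller $a$ is a retrofit controller for its subsystem, so $K_a^y=0$. The whole family then leaves the performance of the network unchanged.

\section{Example: Lightly Damped Generator Networks}\label{sec:example}

Consider the swing dynamics
\begin{equation}\label{eq:swing}
\dot\theta=\omega,\qquad \dot\omega=-L\theta-\zeta\omega+B_0u,\qquad y=C_0\theta ,
\end{equation}
with disturbances and noise added as in \eqref{eq:sys}. The generators form a connected undirected graph with subexponential growth bound $g$. Each generator is within distance $R$ of an actuated one and of a measured one. The matrix $L$ is symmetric. Its diagonal entries and its entries on the edges are independent, lie in $[-M,M]$ and have densities at most $1/\sigma$, and the other entries vanish.

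We suppose that the ranges of these variables make $L$ positive definite and its edge entries negative, as for generators that are also tied to an infinite bus. Then \eqref{eq:swing} is stable for every damping $\zeta\in(0,1]$, and all its modes approach the imaginary axis as $\zeta\to0$.

\begin{theorem}\label{thm:gen}
For the network \eqref{eq:swing}, the following hold.
\begin{description}
\item[(a)] There are design rules satisfying \textbf{(A)} and a constant $c$, depending only on $g,M,R,\sigma$, such that with probability at least $1-\varepsilon$ the bounds \eqref{eq:main} hold for all $r\ge c\log(2n/\varepsilon)$ and all $\zeta\in(0,1]$.
\item[(b)] For almost every $L$ and every partition of the generators into two or more areas, the infimum of $J_p/J_p^\star$ over LTI retrofit controllers for the areas tends to infinity as $\zeta\to0$, for $p=2$ and for $p=\infty$.
\end{description}
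\end{theorem}

\begin{proof}
Balls in the graph of the states have at most $2g(t)$ nodes. If two generators are at distance $m$, their states are at distances between $m$ and $2m+1$.

Apply Lemma~\ref{lem:poly} to the symmetric matrix $-L$ on the generator graph, with indeterminate $z$, and substitute $z=s^2+\zeta s$. The equation $F[\theta;\omega;u]=[f_1;f_2]$ is equivalent to
\[
\omega=s\theta-f_1,\qquad (zI+L)\theta-B_0u=f_2+(s+\zeta)f_1 .
\]
The equation $[\psi_1\ \psi_2\ \psi_3]H=[f_1\tr\ f_2\tr]$ is equivalent to
\[
\psi_1=(s+\zeta)\psi_2-f_2\tr,\qquad \psi_2(zI+L)-\psi_3C_0=f_1\tr+sf_2\tr .
\]
So if a generator is good for $-L$, in the sense of the proof of Lemma~\ref{lem:prob}, then \eqref{eq:poly} is solvable at both of its states for every $\zeta\in[0,1]$. The degrees and support radii are bounded in terms of $\nu$ alone, and the coefficients in terms of $\nu$ and $\mu_0$. The rest of that proof uses only that failures of goodness are rare and are independent beyond a fixed distance. These events do not involve $\zeta$. Hence, for suitable $\rho$ and $\mu$, the bound on $\ell$ holds for all $\zeta$ at once, and Theorem~\ref{thm:design} gives \textbf{(a)}.

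For almost every $L$, these polynomial solutions show that \eqref{eq:swing} is controllable and observable at $\zeta=0$. A strictly proper controller that stabilizes it there has bounded closed-loop norms for small $\zeta$, so $J_p^\star$ stays bounded. By the Perron--Frobenius theorem, the least eigenvalue of $L$ is strictly smaller than the least eigenvalue of any proper principal submatrix. The slowest undamped mode is therefore not a mode of any isolated area, and Theorem~\ref{thm:disjoint} gives \textbf{(b)}.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

On typical stable networks of subexponential growth, with sensors and actuators within a bounded distance of every state, retrofit controllers on small overlapping subsystems approach the centralized $\Htwo$ and $\Hinf$ optima. They need only local models and local signals, any subset of them preserves stability, and the bounds do not deteriorate with the stability margin. For LTI controllers, this fails in general if the subsystems are disjoint or if exponential growth is allowed. These results indicate how subsystems should be chosen: as overlapping neighborhoods, with a radius set by the desired accuracy and by the extent of the poorly controllable or observable regions.

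The constants produced by the proofs are large, and $\mu$ in Lemma~\ref{lem:prob} is not explicit. We have not shown that the $\Hinf$ rate or the logarithmic radius is optimal. It also remains to find out how much of the result survives communication delays and errors in the local models.

\end{document}
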